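# Generic Convex Envelopes for Branch-and-Bound with Arbitrary Cardinality Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elvira, Guyard and Herzet gave closed forms for the convex envelope of $\lambda\|\mathbf x\|_0+\sum_i h(x_i)$, its conjugate, and their subdifferentials and proximal operators, when $h$ is convex and even. We extend this characterization to $\Lambda(\|\mathbf x\|_0)+\sum_i h_i(x_i)$, where $\Lambda$ is any nondecreasing cost and the $h_i$ are any penalties minimized at the origin. The scalar formulas remain exact once each coordinate receives its own weight, and we compute these weights to high accuracy in nearly linear time. We also give an explicit formula with one scalar parameter for each convex stretch of $\Lambda$. For ridge penalties, the envelope and its proximal operator are expressible by radicals when there is at most one such stretch. This can fail with two, and the algebraic degree can be exponential in their number.

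## 1 Introduction

Many sparse estimation tasks lead to the problem

$$p^\star=\inf_{\mathbf x\in\mathbb R^n} f(\mathbf A\mathbf x)+G(\mathbf x),\tag{1}$$

where $f$ is a proper, closed and convex loss. We study regularizers of the form

$$G(\mathbf x)=\Lambda(\|\mathbf x\|_0)+\sum_{i=1}^n h_i(x_i),\tag{2}$$

where $\|\mathbf x\|_0$ counts the nonzero entries of $\mathbf x$. Branch-and-Bound (BnB) solvers for (1) rely on the closed convex envelope $G^{\star\star}$ and on the conjugate $G^\star$.

Elvira, Guyard and Herzet [9] treated the linear cost $\Lambda(k)=\lambda k$ with a common closed, convex and even penalty $h$. In that case $G$ is separable, and they proved that $g=\lambda\|\cdot\|_0+h$ satisfies

$$g^\star(z)=[h^\star(z)-\lambda]_+,\qquad g^{\star\star}(x)=\begin{cases}\tau|x|&\text{if }|x|\le\mu,\\ h(x)+\lambda&\text{otherwise,}\end{cases}\tag{3}$$

for explicit parameters $\tau$ and $\mu$. They also derived the corresponding subdifferentials and proximal operators. Their solver accepts non-even penalties as well [11].

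Linearity of the cost is a real restriction. Suppose that the activation probability in the Bernoulli models of [9] is unknown and is integrated against a uniform prior. The cost then becomes proportional to $\log\binom nk$. Once the model size is capped, this cost is neither convex nor concave. The same is true when features are paid for in batches.

Fast methods for nonlinear costs have been developed for particular pairs $(\Lambda,h)$. Cardinality constraints and other convex costs are handled for quadratic $h$ in [3, 16, 19]. Liu, Lodi and Shafiee [17] treat a cardinality constraint with ridge and box penalties at every BnB node. Concave costs are handled for power penalties through submodularity [18, 21], and the binary hull of a capped concave cost is studied in [23].

For general costs, there are variational formulas on spheres [5] and extended formulations for permutation-invariant sets [15]. General cutting-plane methods also apply, at a cost cubic in $n$ [14]. To our knowledge, no nearly linear method was known for general $\Lambda$, even with $h_i(x)=x^2$.

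**Contributions.** We assume only the following:

- **(H1)** Each $h_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ satisfies $h_i\ge h_i(0)=0$.
- **(H2)** $\Lambda:\{0,\dots,n\}\to[0,+\infty]$ is nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)<+\infty$.

First, we reduce the six objects characterized in [9] to their scalar counterparts. Let $g_{i,\lambda}=\lambda\|\cdot\|_0+h_i$ and

$$\Phi(\boldsymbol\lambda)=\max_{\mathcal S\subseteq\{1,\dots,n\}}\ \sum_{i\in\mathcal S}\lambda_i-\Lambda(|\mathcal S|).\tag{4}$$

We show in particular that

$$G^{\star\star}(\mathbf x)=\sup_{\boldsymbol\lambda\ge\mathbf 0}\ \sum_{i=1}^n g_{i,\lambda_i}^{\star\star}(x_i)-\Phi(\boldsymbol\lambda).\tag{5}$$

This step is elementary, and is a dual form of the perspective reformulation [10, 22].

Second, our main result (Theorem 1) computes the weights $\boldsymbol\lambda$ in nearly linear time, with polylogarithmic dependence on the accuracy. The difficulty is that the ordering of the optimal weights is unknown. We remove it by sorting the derivatives of the scalar terms pointwise, which preserves the optimal value.

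Third, we determine how far closed forms extend. The relevant quantity is the number $r$ of convex stretches of $\Lambda$, defined in Section 5.2 and illustrated in Table 1. Proposition 4 gives a formula with $r$ scalar parameters. For ridge penalties, Theorem 2 shows that radicals always suffice if and only if $r\le1$.

| Cost $\Lambda(k)$ | Shape | $r$ |
|---|---|---|
| $\lambda k$, as in [9] | linear | $0$ |
| $\lambda k\log(en/k)$ | concave | $0$ |
| $\lambda k$ up to $K<n$, then $+\infty$ | convex | $1$ |
| $\lambda\log\binom nk$ up to $K\le n/2$, then $+\infty$ | concave, then capped | $1$ |
| $\lambda\lceil k/q\rceil$ with an integer $q\ge2$ | staircase | $\lceil n/q\rceil-1$ |

*Table 1. Examples of costs, with $\lambda>0$.*

**Outline.** Section 2 fixes the notation, and Section 3 explains the role of $G^{\star\star}$ and $G^\star$ in BnB. Section 4 characterizes these functions, and Section 5 addresses their evaluation. Proofs are given in the appendices.

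## 2 Notations and Conventions

Vectors are boldface and sets are calligraphic. We write $[\![a,b]\!]$ for the integers from $a$ to $b$, and $[t]_+=\max(t,0)$. The indicator $\iota(\cdot)$ equals $0$ when its condition holds and $+\infty$ otherwise. The symbols $\omega^\star$, $\partial\omega$ and $\operatorname{prox}_\omega$ denote the conjugate, subdifferential and proximal operator of $\omega$. For a concave scalar function, a prime denotes the right derivative.

The nonincreasing rearrangement of $\boldsymbol\lambda$ is $\boldsymbol\lambda^\downarrow$, and $\operatorname{top}_k(\boldsymbol\lambda)=\sum_{j\le k}\lambda_j^\downarrow$. With $K=\max\{k:\Lambda(k)<+\infty\}$, we have

$$\Phi(\boldsymbol\lambda)=\max_{0\le k\le K}\operatorname{top}_k(\boldsymbol\lambda)-\Lambda(k).$$

An $\varepsilon$-solution of a problem is a feasible point whose value is within $\varepsilon$ of the optimum. Running times count operations on real numbers. Hypotheses (H1)–(H2) are assumed throughout.

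## 3 Quantities Required by the BnB Procedure

### 3.1 Node Problems

A node $\nu=(\mathcal S_0,\mathcal S_1)$ requires the entries in $\mathcal S_0$ to be zero and those in $\mathcal S_1$ to be nonzero. It is infeasible if $|\mathcal S_1|>K$, and it has a fixed support if $|\mathcal S_1|=K$. Otherwise, let $\mathcal F$ be the set of remaining indices. On the node, $G$ agrees with

$$G^\nu(\mathbf x)=\iota(\mathbf x_{\mathcal S_0}=\mathbf 0)+\Lambda(|\mathcal S_1|)+\sum_{i\in\mathcal S_1}h_i(x_i)+\Big[\Lambda^\nu(\|\mathbf x_{\mathcal F}\|_0)+\sum_{i\in\mathcal F}h_i(x_i)\Big],$$

where $\Lambda^\nu(k)=\Lambda(|\mathcal S_1|+k)-\Lambda(|\mathcal S_1|)$. The bracket has the form (2), and the other terms are separable. It therefore suffices to study $G$.

### 3.2 Primal and Dual Relaxations

By weak duality, the optimal value $p^\nu$ on the node satisfies, for every $\mathbf u$,

$$p^\nu\ \ge\ \inf_{\mathbf x}f(\mathbf A\mathbf x)+(G^\nu)^{\star\star}(\mathbf x)\ \ge\ -f^\star(-\mathbf u)-(G^\nu)^\star(\mathbf A^{\mathrm T}\mathbf u).\tag{6}$$

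First-order methods for these relaxations use subdifferentials and proximal operators. Pruning uses only the last expression, which Proposition 2 evaluates exactly. Inexact proximal steps thus cannot cause incorrect pruning. When the $h_i$ are nonconvex, (6) remains valid, but the leaves of the tree are nonconvex problems.

## 4 Mathematical Characterization of the Relaxation

### 4.1 Characterization of $G^{\star\star}$

We treat the envelope and its proximal operator together. Fix $\mathbf y\in\mathbb R^n$ and $\gamma\ge0$. For $\gamma>0$ and $\lambda\ge0$, let

$$V_\gamma(\mathbf y)=\min_{\mathbf x}G^{\star\star}(\mathbf x)+\frac{\|\mathbf x-\mathbf y\|_2^2}{2\gamma},\qquad \psi_i(\lambda)=\min_x g_{i,\lambda}^{\star\star}(x)+\frac{(x-y_i)^2}{2\gamma}.$$

For $\gamma=0$, let $V_0(\mathbf y)=G^{\star\star}(\mathbf y)$ and $\psi_i(\lambda)=g_{i,\lambda}^{\star\star}(y_i)$. In this case we assume that every $h_i^{\star\star}(y_i)$ is finite, since otherwise both sides of (5) are infinite. For the penalties of [9], each value of $\psi_i$ is given by the scalar formulas of that paper.

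The *weight problem* is the concave program

$$\sup_{\boldsymbol\lambda\ge\mathbf 0}\ F(\boldsymbol\lambda),\qquad F(\boldsymbol\lambda)=\sum_{i=1}^n\psi_i(\lambda_i)-\Phi(\boldsymbol\lambda).\tag{7}$$

**Proposition 1.** *The value of (7) is $V_\gamma(\mathbf y)$. Moreover:*

*a. If $\gamma=0$, then*

$$\partial G^{\star\star}(\mathbf y)=\bigcup_{\boldsymbol\lambda\text{ solves }(7)}\ \prod_{i=1}^n\partial g_{i,\lambda_i}^{\star\star}(y_i).$$

*For an $\varepsilon$-solution $\boldsymbol\lambda$, every element of the product is an $\varepsilon$-subgradient.*

*b. If $\gamma>0$, then (7) has a solution, and every solution satisfies*

$$\operatorname{prox}_{\gamma G^{\star\star}}(\mathbf y)=\big(\operatorname{prox}_{\gamma g_{i,\lambda_i}^{\star\star}}(y_i)\big)_{i=1}^n.$$

*For an $\varepsilon$-solution, the two sides are at Euclidean distance at most $\sqrt{2\gamma\varepsilon}$.*

The proof is in Appendix B. For $\Lambda(k)=\lambda k$, we have $\Phi(\boldsymbol\lambda)=\sum_i[\lambda_i-\lambda]_+$. The slopes of $\psi_i$ lie in $[0,1]$, so the constant weights $\lambda_i=\lambda$ are optimal. This is the situation of [9].

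### 4.2 Characterization of $G^\star$

The conjugate requires only one sort.

**Proposition 2.** *We have $\operatorname{dom}G^\star=\prod_i\operatorname{dom}h_i^\star$. For $\mathbf z$ in this set, let $\mathbf h^\star(\mathbf z)=(h_i^\star(z_i))_i$. Then*

$$G^\star(\mathbf z)=\Phi(\mathbf h^\star(\mathbf z)),\qquad \partial G^\star(\mathbf z)=\bigcup_{\mathbf u\in\partial\Phi(\mathbf h^\star(\mathbf z))}\ \prod_{i=1}^n u_i\,\partial h_i^\star(z_i),\tag{8}$$

*where $0\,\partial h_i^\star(z_i)$ means the normal cone to $\operatorname{dom}h_i^\star$ at $z_i$. If $\gamma>0$ and $\boldsymbol\lambda$ solves (7), then*

$$\operatorname{prox}_{G^\star/\gamma}(\mathbf y/\gamma)=\big(\operatorname{prox}_{g_{i,\lambda_i}^\star/\gamma}(y_i/\gamma)\big)_{i=1}^n.$$

This is also proved in Appendix B. The set $\partial\Phi$ is the convex hull of the incidence vectors of the maximizing sets in (4).

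## 5 Evaluation of the Relaxation

### 5.1 Computation in Nearly Linear Time

We first bound the weights.

**Proposition 3.** *Problem (7) has a solution in $[0,B]^n$ in each of the following cases:*

*a. $\gamma>0$ and $B\ge\Lambda(1)+\|\mathbf y\|_2^2/(2\gamma)$.*

*b. $B\ge\Lambda(K)$ and $\sum_i\psi_i'(B)\le K$.*

*Condition b holds for all large $B$ whenever (7) has a solution.*

See Appendix C.1 for the proof. Case a covers every proximal computation. If $\Lambda$ is finite, case b covers the envelope with any $B\ge\Lambda(n)$.

**Theorem 1.** *Let $B>0$ be such that (7) has a solution in $[0,B]^n$. Let $0<\varepsilon\le B$ and $L=\log_2(2nB/\varepsilon)$. A randomized algorithm returns an $\varepsilon$-solution of (7) using $O(nL^2)$ evaluations of the scalar functions $\psi_i$ and an expected number $nL^{O(1)}$ of further operations. The constants are absolute.*

The proof occupies Appendices C.2–C.5. Together with Section 4, the theorem gives the envelope and both proximal operators for an arbitrary cost within a polylogarithmic factor of the work needed for a linear cost. This is optimal up to that factor, since all $n$ coordinates must be read.

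The proof combines an uncrossing argument with two existing tools. One is successive approximation of a separable objective, in the spirit of [1, 13]. The other is the linear programming algorithm of Dong, Lee and Ye [6].

### 5.2 Closed-Form Expressions

Let $\delta_k=\Lambda(k)-\Lambda(k-1)$ for $k\le K$, and $\delta_k=+\infty$ for $k>K$. A *convex stretch* is a maximal interval $[\![p,q]\!]\subseteq[\![0,n]\!]$ such that $\delta_{p+1}\le\dots\le\delta_q$, with at least one strict inequality. Denote the stretches by $\mathcal I_1,\dots,\mathcal I_r$. For $\mathbf s\in\mathbb R_+^r$, define

$$\ell_j(k)=s_jk+\min_{c\in\mathcal I_j}\big(\Lambda(c)-s_jc\big),\qquad \Lambda_{\mathbf s}=\min(\Lambda,\ell_1,\dots,\ell_r).\tag{9}$$

These concave minorants of $\Lambda$ play a role similar to the price functions of [7].

For $0<v<1$, set $a_i(v)=\inf\{\lambda\ge0:\psi_i'(\lambda)\le v\}$. Lemma 1 shows that, for almost every $v$,

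$$a_i(v)=h_i^\star(\zeta),\quad\text{where }\zeta\text{ maximizes }z\mapsto y_iz-\tfrac\gamma2z^2-vh_i^\star(z),\tag{10}$$

with $a_i(v)=+\infty$ if there is no maximizer.

**Proposition 4.** *We have $V_\gamma(\mathbf y)=\sum_i\psi_i(0)+\sup_{\mathbf s\in\mathbb R_+^r}Q(\mathbf s)$, where $Q$ is the concave function*

$$Q(\mathbf s)=\int_0^1\min_{0\le k\le n}\Big\{\Lambda_{\mathbf s}(k)+\sum_{j>k}a_j^\downarrow(v)\Big\}\,dv.\tag{11}$$

*The supremum is attained whenever (7) has a solution.*

The proof is in Appendix D.1. When $r=0$, no parameter remains to be optimized.

We finally ask when the parameters can be eliminated. Let $\mathbb K$ be the field generated by $\gamma$, the entries of $\mathbf y$ and the finite values of $\Lambda$. A number is *radical* if it can be obtained from $\mathbb K$ by field operations and extraction of complex roots.

**Theorem 2.** *Let $h_i(x)=x^2$ for all $i$.*

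*a. If $r\le1$, then $V_\gamma(\mathbf y)$ is radical for all $\mathbf y$ and $\gamma\ge0$. For $\gamma>0$, so are the entries of $\operatorname{prox}_{\gamma G^{\star\star}}(\mathbf y)$.*

*b. For every $r\ge2$, there is an integer-valued cost with $r$ convex stretches and $n=2r+1$ that has the following property. For each rational $\gamma\ge0$ and almost every $\mathbf y$ in some nonempty open set, $V_\gamma(\mathbf y)$ has degree $d=(r+1)2^r$ over $\mathbb K$, with Galois group $S_d$. In particular, it is not radical. For $\gamma>0$, some entry of $\operatorname{prox}_{\gamma G^{\star\star}}(\mathbf y)$ is not radical either.*

Appendices D.2 and D.3 contain the proof. The smallest cost in part b is $(\Lambda(0),\dots,\Lambda(5))=(0,1,6,6,9,9)$, with Galois group $S_{12}$. Thus the numerical step in Theorem 1 cannot in general be replaced by a formula in radicals.

## 6 Conclusion

The scalar formulas of [9] suffice to build the tightest convex relaxation of (2) for every nondecreasing cardinality cost, at every BnB node. The required weights can be found in nearly linear time, without convexity, evenness or equality of the penalties. For ridge penalties, formulas in radicals are guaranteed exactly up to one convex stretch. Theorem 1 is a complexity result: it relies on the data structures of [6], and we have not assessed its practical speed.

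## Appendix A. Technical Material

### A.1 Properties of the Scalar Functions

By (H1), $h_i^\star\ge h_i^\star(0)=0$. Since $g_{i,\lambda}=\min\{\iota(\cdot=0),h_i+\lambda\}$, the identity $g_{i,\lambda}^\star=[h_i^\star-\lambda]_+$ of [9] holds under (H1) alone. By Moreau duality when $\gamma>0$, and by definition when $\gamma=0$,

$$\psi_i(\lambda)=\sup_z\ y_iz-\tfrac\gamma2z^2-[h_i^\star(z)-\lambda]_+,\tag{12}$$

$$V_\gamma(\mathbf y)=\sup_{\mathbf z}D(\mathbf z),\qquad D(\mathbf z)=\mathbf y^{\mathrm T}\mathbf z-\tfrac\gamma2\|\mathbf z\|_2^2-G^\star(\mathbf z).\tag{13}$$

For $\gamma=0$, the maximizers of $D$ form $\partial G^{\star\star}(\mathbf y)$. For $\gamma>0$, the unique maximizer is

$$\operatorname{prox}_{G^\star/\gamma}(\mathbf y/\gamma)=\big(\mathbf y-\operatorname{prox}_{\gamma G^{\star\star}}(\mathbf y)\big)/\gamma.$$

The same statements hold for (12), with $g_{i,\lambda}$ in place of $G$.

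**Lemma 1.** *Each $\psi_i$ is finite, nonnegative, concave, nondecreasing and $1$-Lipschitz, and*

$$\psi_i(\lambda)=\psi_i(0)+\int_0^1\min\{\lambda,a_i(v)\}\,dv.\tag{14}$$

*Identity (10) holds for all but countably many $v$.*

*Proof.* The expression in (12) is jointly concave and vanishes at $z=0$. It is also nondecreasing and $1$-Lipschitz in $\lambda$. Since $\psi_i(0)$ is finite, the first assertions follow. Computing the area of $\{(t,v):0\le t\le\lambda,\ 0<v<\psi_i'(t)\}$ in two ways gives (14).

For $b\ge0$, the function $\lambda\mapsto[b-\lambda]_++v\lambda$ has minimum $vb$, attained at $\lambda=b$. Hence

$$\sup_{\lambda\ge0}\psi_i(\lambda)-v\lambda=\sup_z\ y_iz-\tfrac\gamma2z^2-vh_i^\star(z).$$

If $\zeta$ attains the right side, then $h_i^\star(\zeta)$ attains the left side. The maximizers on the left form an interval starting at $a_i(v)$, and this interval is nondegenerate for at most countably many $v$.

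If no $\zeta$ exists, then $\gamma=0$, $y_i\ne0$ and $\partial h_i^{\star\star}(y_i/v)=\emptyset$. Except for at most one $v$, this forces $y_i/v\notin\operatorname{dom}h_i^{\star\star}$. Both suprema are then infinite, so $a_i(v)=+\infty$. ∎

### A.2 Results from the Literature

**Fact 1** [20, Theorem 21.1]. If finitely many finite convex functions on a convex set are never all negative at the same point, then some convex combination of them is nonnegative on that set.

**Fact 2** [6, Theorem 1.1]. Consider a linear program $\min\{\mathbf c^{\mathrm T}\mathbf x:\mathbf M\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u\}$ with $N$ variables and $\mathbf M$ of full row rank. Join two rows when they share a variable, and suppose that a tree decomposition of this graph of width $w$ is given. Suppose also that some feasible point is at distance at least $\rho$ from every bound. Let $R=\|\mathbf u-\mathbf l\|_2$ and $0<\beta\le1/2$. Then a $\beta R\|\mathbf c\|_2$-solution can be found in expected time $\widetilde O(Nw^2\log(R/(\beta\rho)))$, where $\widetilde O$ hides polylogarithmic factors.

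**Fact 3** [8]. Let $\varphi$ be a nondecreasing submodular set function with $\varphi(\emptyset)=0$, and let $\mathcal P=\{\boldsymbol\lambda\ge\mathbf 0:\sum_{i\in\mathcal S}\lambda_i\le\varphi(\mathcal S)\ \forall\mathcal S\}$. For $\mathbf a\in[0,+\infty]^n$, every maximal element of $\{\boldsymbol\lambda\in\mathcal P:\boldsymbol\lambda\le\mathbf a\}$ has coordinate sum $\min_{\mathcal S}\{\varphi(\mathcal S)+\sum_{i\notin\mathcal S}a_i\}$.

**Fact 4** (uniform position; [2, Chapter III.1] and [12]). Consider an irreducible complex projective curve of degree $d$ that lies in no hyperplane. Its $d$ intersection points with the generic hyperplane have Galois group $S_d$ over the field of complex rational functions of that hyperplane.

## Appendix B. Proofs of Propositions 1 and 2

**Conjugate.** By (H1)–(H2),

$$G(\mathbf x)=\min_{|\mathcal S|\le K}\ \Lambda(|\mathcal S|)+\sum_{i\in\mathcal S}h_i(x_i)+\iota(x_i=0\ \ \forall i\notin\mathcal S).$$

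Conjugation turns this minimum into a maximum and gives the first identity in (8). The domain is as stated because $K\ge1$.

**Weight problem.** Define

$$J(\mathbf z,\boldsymbol\lambda)=\mathbf y^{\mathrm T}\mathbf z-\tfrac\gamma2\|\mathbf z\|_2^2-\sum_i[h_i^\star(z_i)-\lambda_i]_+-\Phi(\boldsymbol\lambda).$$

By (12), $\sup_{\mathbf z}J=F(\boldsymbol\lambda)$. By (4), $\Phi(\mathbf b)\le\Phi(\boldsymbol\lambda)+\sum_i[b_i-\lambda_i]_+$ for all $\mathbf b$, with equality at $\boldsymbol\lambda=\mathbf b$. Therefore $\max_{\boldsymbol\lambda\ge\mathbf 0}J=D(\mathbf z)$, and (7) has value $V_\gamma(\mathbf y)$.

It follows that $\mathbf z$ maximizes $D$ if and only if some pair $(\mathbf z,\boldsymbol\lambda)$ maximizes $J$. This means that $\boldsymbol\lambda$ solves (7) and each $z_i$ attains (12) at $\lambda_i$. With Appendix A.1, this proves the exact statements of Proposition 1 and the proximal formula of Proposition 2.

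If $\boldsymbol\lambda$ is an $\varepsilon$-solution and each $z_i$ attains (12), then $D(\mathbf z)\ge F(\boldsymbol\lambda)\ge V_\gamma(\mathbf y)-\varepsilon$. For $\gamma=0$, this says that $\mathbf z$ is an $\varepsilon$-subgradient. For $\gamma>0$, strong concavity puts $\mathbf z$ within $\sqrt{2\varepsilon/\gamma}$ of the maximizer of $D$. Multiplying by $\gamma$ gives the stated error.

**Subdifferential of $G^\star$.** A vector $\mathbf x$ belongs to the product in (8) exactly when each $z_i$ minimizes $t\mapsto u_ih_i^\star(t)-x_it$ on $\operatorname{dom}h_i^\star$. In that case, for $\mathbf z'\in\operatorname{dom}G^\star$,

$$G^\star(\mathbf z')-G^\star(\mathbf z)\ge\sum_iu_i\big(h_i^\star(z_i')-h_i^\star(z_i)\big)\ge\mathbf x^{\mathrm T}(\mathbf z'-\mathbf z).$$

Conversely, let $\mathbf x\in\partial G^\star(\mathbf z)$. Apply Fact 1 on $\operatorname{dom}G^\star$ to the functions

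$$\mathbf z'\mapsto\sum_{i\in\mathcal S}h_i^\star(z_i')-\Lambda(|\mathcal S|)-G^\star(\mathbf z)-\mathbf x^{\mathrm T}(\mathbf z'-\mathbf z),\qquad|\mathcal S|\le K.$$

Some convex combination, with coefficients $p_{\mathcal S}$, is nonnegative. All these functions are nonpositive at $\mathbf z$. Hence the combination is minimized at $\mathbf z$ and involves only sets that maximize (4) at $\mathbf h^\star(\mathbf z)$. The vector $u_i=\sum_{\mathcal S\ni i}p_{\mathcal S}$ has the required properties. ∎

## Appendix C. Computation of the Weights

### C.1 Proof of Proposition 3

In case a, a solution $\boldsymbol\lambda$ exists by Proposition 1. We have $F(\boldsymbol\lambda)\ge F(\mathbf 0)\ge0$, and $\psi_i\le y_i^2/(2\gamma)$ by (12). Thus

$$\max_i\lambda_i-\Lambda(1)\le\Phi(\boldsymbol\lambda)\le\|\mathbf y\|_2^2/(2\gamma).$$

In case b, take any $\boldsymbol\lambda\ge\mathbf 0$. Let $\bar\lambda_i=\min(\lambda_i,B)$ and $\mathbf d=\boldsymbol\lambda-\bar{\boldsymbol\lambda}$. Since $B\ge\Lambda(K)$, the maximum defining $\Phi(\bar{\boldsymbol\lambda})$ is attained at some $k\ge\min(\|\mathbf d\|_0,K)$. Consequently,

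$$\Phi(\boldsymbol\lambda)-\Phi(\bar{\boldsymbol\lambda})\ge\operatorname{top}_K(\mathbf d)\ge\sum_i\psi_i'(B)d_i\ge\sum_i\big(\psi_i(\lambda_i)-\psi_i(\bar\lambda_i)\big).$$

So $F(\bar{\boldsymbol\lambda})\ge F(\boldsymbol\lambda)$, and compactness gives a solution in $[0,B]^n$.

Finally, increasing all entries of a solution $\boldsymbol\lambda$ by $t>0$ increases $\Phi$ by at most $Kt$. Optimality gives $\sum_i\psi_i'(\lambda_i)\le K$, so condition b holds for large $B$. ∎

### C.2 Normalization and Uncrossing

We now turn to Theorem 1. Dividing the weights and the objective by $B$, we may assume that $B=1$. Replacing $\Lambda$ by $\min(\Lambda,n)$ does not change $\Phi$ on $[0,1]^n$, so we also assume that $\Lambda\le n$.

Let $\eta$ be the largest power of $1/2$ that is at most $\varepsilon/(128n)$. Interpolating each $\psi_i$ linearly on the grid of step $\eta$ lowers $F$ by at most $n\eta$. It therefore suffices to find an $\varepsilon/2$-solution of the interpolated problem. The derivative of an interpolant at any point costs two evaluations of $\psi_i$.

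Call a nonincreasing function $[0,1]\to[0,1]$ a *slope*. Up to a constant, the interpolated objective has the form

$$F_\sigma(\boldsymbol\lambda)=\sum_i\int_0^{\lambda_i}\sigma_i(t)\,dt-\Phi(\boldsymbol\lambda)$$

for slopes $\sigma_1,\dots,\sigma_n$. Let $\sigma_j^\downarrow(t)$ be the $j$-th largest of the numbers $\sigma_i(t)$. Each $\sigma_j^\downarrow$ is again a slope. Let $\mathcal C=\{\mathbf w:1\ge w_1\ge\dots\ge w_n\ge0\}$.

**Lemma 2.** *For any slopes, $\max_{[0,1]^n}F_\sigma=\max_{\mathcal C}F_{\sigma^\downarrow}$.*

*More precisely, given $\mathbf w\in\mathcal C$, put $k(t)=|\{j:w_j>t\}|$. Let $\mathcal S(t)$ consist of the $k(t)$ indices with the largest $\sigma_i(t)$, with ties broken by index. Let $\lambda_i$ be the measure of $\mathcal E_i=\{t\in[0,1]:i\in\mathcal S(t)\}$. Then $F_\sigma(\boldsymbol\lambda)\ge F_{\sigma^\downarrow}(\mathbf w)$.*

*Proof.* Since each $\sigma_i$ is nonincreasing,

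$$\sum_i\int_0^{\lambda_i}\sigma_i\ \ge\ \sum_i\int_{\mathcal E_i}\sigma_i\ =\ \int_0^1\sum_{j\le k(t)}\sigma_j^\downarrow(t)\,dt\ =\ \sum_j\int_0^{w_j}\sigma_j^\downarrow.$$

For every set $\mathcal S$ of size $k$,

$$\sum_{i\in\mathcal S}\lambda_i=\int_0^1|\mathcal S\cap\mathcal S(t)|\,dt\le\int_0^1\min\{k,k(t)\}\,dt=\operatorname{top}_k(\mathbf w).$$

Thus $\Phi(\boldsymbol\lambda)\le\Phi(\mathbf w)$, which proves the second assertion.

Conversely, take any $\boldsymbol\lambda\in[0,1]^n$. For every $t$,

$$\sum_{i:\lambda_i>t}\sigma_i(t)\le\sum_{j:\lambda_j^\downarrow>t}\sigma_j^\downarrow(t).$$

Integrating and using the symmetry of $\Phi$ gives $F_\sigma(\boldsymbol\lambda)\le F_{\sigma^\downarrow}(\boldsymbol\lambda^\downarrow)$. ∎

### C.3 Reduction to Short Slopes

A slope is *short* if it is a right-continuous step function with $O(L)$ steps.

**Lemma 3.** *Let $\mathcal D$ be $[0,1]^n$ or $\mathcal C$, and let $\alpha\ge\varepsilon/16$. An $\alpha$-solution of $\max_{\mathcal D}F_\sigma$ can be found in $O(L)$ rounds. Each round evaluates every $\sigma_i$ at $O(L)$ points, all known at the start of the round. It then requires an $\alpha/8$-solution of $\max_{\mathcal D}F_{\hat\sigma}$ for short slopes $\hat\sigma_i$.*

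*Proof.* Extend $\sigma_i$ by $1$ to the left of $0$, and by $0$ to the right of $1$. For $d>0$, let $\langle d\rangle$ be the smallest of $\eta,2\eta,4\eta,\dots$ that is at least $d$. At the current point $\mathbf c\in\mathcal D$, define

$$\hat\sigma_i(c_i\pm d)=\sigma_i(c_i\pm\langle d\rangle).$$

Up to its values at finitely many points, $\hat\sigma_i$ is a short slope on $[0,1]$. Let $\hat F$ be $F_{\hat\sigma}$ shifted by a constant so that $\hat F(\mathbf c)=F_\sigma(\mathbf c)$. We have $\hat\sigma_i\le\sigma_i$ to the right of $c_i$, and $\hat\sigma_i\ge\sigma_i$ to its left. Hence $\hat F\le F_\sigma$.

Moreover, $\langle d\rangle\le2d$ for $d\ge\eta$. For $\Delta$ of either sign, it follows that

$$\int_{c_i}^{c_i+\Delta/2}\hat\sigma_i\ \ge\ \int_0^{\Delta/2}\sigma_i(c_i+2t)\,dt-\eta\ =\ \frac12\int_{c_i}^{c_i+\Delta}\sigma_i-\eta.$$

Let $\boldsymbol\lambda^*$ maximize $F_\sigma$ on $\mathcal D$. Summing over $i$ and using the convexity of $\Phi$, we get

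$$\hat F\Big(\frac{\mathbf c+\boldsymbol\lambda^*}2\Big)\ge\frac{F_\sigma(\mathbf c)+F_\sigma(\boldsymbol\lambda^*)}2-n\eta.$$

Replace $\mathbf c$ by an $\alpha/8$-solution of $\max_{\mathcal D}\hat F$. Since $n\eta\le\alpha/8$, an optimality gap $E$ becomes at most $E/2+\alpha/4$. The gap at $\mathbf c=\mathbf 0$ is at most $n$. After $T$ rounds it is at most $n2^{-T}+\alpha/2$, so $T=O(L)$ suffices. ∎

### C.4 The Ordered Problem

**Lemma 4.** *For short slopes, an $\varepsilon/128$-solution of $\max_{\mathcal C}F_\sigma$ can be found in expected time $nL^{O(1)}$.*

*Proof.* List the breakpoints of $\sigma_i$ as $0=b_{i1}\le\dots\le b_{im}=1$, with repetitions so that $m=O(L)$ does not depend on $i$. Put $c_{ij}=\int_0^{b_{ij}}\sigma_i$ and $w_{n+1}=0$. Maximize $\sum_{i,j}c_{ij}\pi_{ij}-e_0$ subject to the following four equations for each $i\in[\![1,n]\!]$:

$$\sum_j\pi_{ij}=1,\qquad\sum_jb_{ij}\pi_{ij}=w_i,\qquad w_i-w_{i+1}=o_i,\qquad e_i-e_{i-1}+w_i=\Lambda(i)-\Lambda(i-1).$$

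The bounds are $\pi_{ij},w_i,o_i\in[0,1]$ and $e_0,\dots,e_n\in[0,3n]$.

At a feasible point, $\mathbf w\in\mathcal C$ and $e_k=e_0+\Lambda(k)-\operatorname{top}_k(\mathbf w)$. Hence $e_0\ge\Phi(\mathbf w)$, and by concavity the objective is at most $F_\sigma(\mathbf w)$. Every $\mathbf w\in\mathcal C$ attains this value with $e_0=\Phi(\mathbf w)$ and each $\pi_{i\cdot}$ supported on adjacent breakpoints. The program is therefore equivalent to $\max_{\mathcal C}F_\sigma$.

We check the hypotheses of Fact 2.

- **Rank.** The columns of $\pi_{i1},\pi_{im},o_i,e_i$, for $i\ge1$, form a nonsingular matrix.
- **Width.** Every variable occurs only in the equations of at most two consecutive indices. Grouping these equations gives a path decomposition of width at most $7$.
- **Interior point.** Let $\rho=1/(m(n+1))$, $w_i=(n+1-i)/(n+1)$ and $e_0=n$. Then $o_i=1/(n+1)$ and $e_k\in[n/2,2n]$. Give each $\pi_{ij}$ mass $\rho$. Add $w_i-\rho\sum_jb_{ij}\in[0,n/(n+1)]$ to $\pi_{im}$, and put the remaining mass on $\pi_{i1}$. This point is feasible and at distance at least $\rho$ from every bound.

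There are $O(nL)$ variables, and $R$, $\|\mathbf c\|_2$ and $1/\rho$ are polynomial in $nL$. Fact 2 gives the claim. ∎

### C.5 Proof of Theorem 1

Apply Lemma 3 on $[0,1]^n$ with $\alpha=\varepsilon/2$. This uses $O(nL^2)$ evaluations of the $\psi_i$, and no others are needed. Each round asks for an $\varepsilon/16$-solution for short slopes $\hat\sigma$, which we obtain in two steps.

First, maximize $F_{\hat\sigma^\downarrow}$ over $\mathcal C$. To do so, apply Lemma 3 again with $\alpha=\varepsilon/16$, and solve its subproblems by Lemma 4. Each inner round needs $O(nL)$ values $\hat\sigma_j^\downarrow(t)$. Sort these queries by $t$, together with the $O(nL)$ jumps of the $\hat\sigma_i$. Then sweep over $t$, keeping the current values $\hat\sigma_i(t)$ in a balanced search tree with subtree sizes. Each jump or rank query costs $O(L)$ operations.

Second, convert the resulting $\mathbf w$ into $\boldsymbol\lambda$ by Lemma 2. Sweep over the same jumps and the points $w_j$, processing coincident events one at a time. Each event inserts at most one index into $\mathcal S(t)$ and deletes at most one. These indices are found by rank queries, and their entry and exit times give all the $\lambda_i$. By Lemma 2, $\boldsymbol\lambda$ is an $\varepsilon/16$-solution.

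In total there are $O(L^2)$ sweeps and linear programs, each of expected cost $nL^{O(1)}$. ∎

## Appendix D. Closed-Form Expressions

### D.1 Proof of Proposition 4

Write $\Phi_\phi$ for (4) with a cost $\phi$ in place of $\Lambda$.

**Step 1: $\Lambda_{\mathbf s}$ is finite, nondecreasing and concave.** It is finite because $K<n$ implies $r\ge1$, and it is a minimum of nondecreasing functions. Let $0<k<n$. If $\Lambda_{\mathbf s}(k)=\ell_j(k)$ for some $j$, concavity at $k$ follows from $\Lambda_{\mathbf s}\le\ell_j$. Otherwise $\Lambda_{\mathbf s}(k)=\Lambda(k)$ and $k$ lies in no stretch. Then $\delta_{k+1}\le\delta_k<+\infty$, and concavity at $k$ follows from $\Lambda_{\mathbf s}\le\Lambda$.

**Step 2: $\Phi(\boldsymbol\lambda)=\min_{\mathbf s}\Phi_{\Lambda_{\mathbf s}}(\boldsymbol\lambda)$ for $\boldsymbol\lambda\ge\mathbf 0$.** Since $\Lambda_{\mathbf s}\le\Lambda$, we have $\Phi\le\Phi_{\Lambda_{\mathbf s}}$. For the converse, let $\phi(k)=\operatorname{top}_k(\boldsymbol\lambda)-\Phi(\boldsymbol\lambda)$. This is a concave minorant of $\Lambda$, and it suffices to find $\mathbf s$ with $\phi\le\Lambda_{\mathbf s}$.

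Set $\lambda_0^\downarrow=+\infty$ and $\lambda_{n+1}^\downarrow=0$. Let $c$ minimize $\Lambda-\phi$ on $\mathcal I_j=[\![p,q]\!]$. Then $\delta_c\le\lambda_c^\downarrow$ if $c>p$, and $\lambda_{c+1}^\downarrow\le\delta_{c+1}$ if $c<q$. Choose $s_j=\max(\lambda_{c+1}^\downarrow,\delta_c)$, omitting $\delta_c$ if $c=p$. At $c$, this number is a supergradient of $\phi$ and a subgradient of the restriction of $\Lambda$ to $\mathcal I_j$. Hence, for all $k$,

$$\phi(k)\le\phi(c)+s_j(k-c)\le\Lambda(c)+s_j(k-c)=\ell_j(k).$$

**Step 3: the concave case.** Let $\phi=\Lambda_{\mathbf s}$. The integrand of (11) is $M(v)=\min_{\mathcal S}\{\phi(|\mathcal S|)+\sum_{i\notin\mathcal S}a_i(v)\}$. We claim that

$$\sup_{\boldsymbol\lambda\ge\mathbf 0}\ \int_0^1\sum_i\min\{\lambda_i,a_i(v)\}\,dv-\Phi_\phi(\boldsymbol\lambda)=\int_0^1M(v)\,dv.\tag{15}$$

Adding a constant to $\phi$ shifts both sides equally, so assume that $\phi(0)=0$. For every $\mathcal S$,

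$$\sum_i\min\{\lambda_i,a_i(v)\}\le\Phi_\phi(\boldsymbol\lambda)+\phi(|\mathcal S|)+\sum_{i\notin\mathcal S}a_i(v).$$

This proves "$\le$" in (15).

For the converse, apply Fact 3 to $\varphi(\mathcal S)=\phi(|\mathcal S|)$, noting that $\Phi_\phi=0$ on $\mathcal P$. Put $v_l=1-l/N$ for $1\le l<N$. The vectors $\mathbf a(v_l)$ are nondecreasing in $l$. We can therefore choose $\boldsymbol\lambda^1\le\dots\le\boldsymbol\lambda^{N-1}$, with $\boldsymbol\lambda^l$ maximal in $\mathcal P$ below $\mathbf a(v_l)$. For $v\le v_l$,

$$\sum_i\min\{\lambda_i^{N-1},a_i(v)\}\ge\sum_i\lambda_i^l=M(v_l).$$

The left side of (15) is thus at least $N^{-1}\sum_lM(v_l)$. Since $M$ is bounded and monotone, letting $N\to\infty$ proves (15).

Steps 2 and 3, together with (14), give the formula and its attainment. Finally, $Q$ is concave because its integrand is a minimum of affine functions of $\mathbf s$. ∎

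### D.2 Proof of Theorem 2.a

For $h_i(x)=x^2$, we have $\psi_i(0)=y_i^2/(1+2\gamma)$, and (10) gives $a_i(v)=y_i^2/(v+2\gamma)^2$. Order the entries so that $|y_1|\ge\dots\ge|y_n|$, and let $T_k=\sum_{i>k}y_i^2$. Then

$$Q(s)=\int_{2\gamma}^{1+2\gamma}\min_k\{\Lambda_s(k)+T_k\rho^{-2}\}\,d\rho.\tag{16}$$

The function $G^{\star\star}$ is finite on the coordinate axes, hence everywhere, so it has subgradients everywhere. By Propositions 1 and 4, $Q$ attains its supremum.

The smallest minimizing index in (16) is nonincreasing in $\rho$. Let it take the values $k_0>\dots>k_m$ on the open intervals delimited by $2\gamma=\rho_0<\dots<\rho_{m+1}=1+2\gamma$. Then

$$\rho_j^2=\frac{T_{k_j}-T_{k_{j-1}}}{\Lambda_s(k_{j-1})-\Lambda_s(k_j)},\qquad 1\le j\le m.\tag{17}$$

**A radical maximizer suffices.** Suppose that $r=0$, or that $s$ is a radical maximizer. The $\rho_j$ are then radical, and integrating (16) shows that $V_\gamma(\mathbf y)$ is radical.

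Let $\gamma>0$. Keep $s$ fixed, and regard $\sum_i\psi_i(0)+Q(s)$ as a function $U(\mathbf y')$ of the data. By (12), (14) and (15), $U$ is finite and convex. It has two differentiable majorants that touch it at $\mathbf y$. The first is $V_\gamma$. The second is obtained by freezing the minimizing sets in (16), and equals a constant plus $\sum_i(y_i')^2/\rho_{j(i)}$ for suitable indices $j(i)$.

A subgradient of $U$ at $\mathbf y$ must equal the gradients of both majorants. Hence the proximal point $\mathbf y-\gamma\nabla V_\gamma(\mathbf y)$ has the radical entries $y_i(1-2\gamma/\rho_{j(i)})$.

**A radical maximizer exists for $r=1$.** Let $[\![p,q]\!]$ be the stretch, let $c$ be the smallest minimizer in (9), and let $\mathcal N=\{k:\ell_1(k)\le\Lambda(k)\}$. This set contains $[\![p,q]\!]$. It is an interval, because $\Lambda$ is concave on $[\![0,p]\!]$ and on $[\![q,n]\!]$.

Finitely many points of $\mathbb K$, including $0$, divide $\mathbb R_+$ into open intervals of $s$ on which $c$, $\mathcal N$ and $(k_0,\dots,k_m)$ are constant. Indeed, the candidates in (16) are lines in $\rho^{-2}$ whose slopes do not depend on $s$. All these data are therefore determined by the signs of finitely many affine functions of $s$ over $\mathbb K$.

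If a dividing point is a maximizer, we are done. Otherwise, a maximizer lies in one of the open intervals and is a zero of

$$Q'(s)=\sum_{j:\,k_j\in\mathcal N}(k_j-c)(\rho_{j+1}-\rho_j).$$

The indices $j$ in this sum are consecutive. By (17), every $\rho_j$ that occurs, except the first and the last, is a radical constant times $s^{-1/2}$. Thus

$$Q'(s)=\sum_{l=1}^3A_l\,b_l(s)^{-1/2},$$

where the $A_l$ are radical and the $b_l$ are positive affine functions over $\mathbb K$, possibly constant.

Merge the terms whose $b_l$ are proportional, padding with zero terms if necessary. If all coefficients vanish, any rational point of the interval is a maximizer. Otherwise, the remaining functions $b_l^{-1/2}$ are linearly independent, since their finite branch points are distinct. Consequently,

$$(b_1b_2b_3)^2\prod_{\pm,\pm}\big(A_1b_1^{-1/2}\pm A_2b_2^{-1/2}\pm A_3b_3^{-1/2}\big)$$

is not identically zero. With $P_l=A_l^2/b_l$, the product over signs equals $\sum_lP_l^2-2\sum_{l<l'}P_lP_{l'}$. The displayed expression is therefore a nonzero polynomial of degree at most four with radical coefficients. Its roots, which include the maximizer, are radical. ∎

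### D.3 Proof of Theorem 2.b

**The cost.** Let $n=2r+1$, $\Lambda(0)=0$, and

$$\Lambda(k)=1+\lfloor k/2\rfloor\big(n+1-\lfloor k/2\rfloor\big),\qquad k\ge1.$$

The increments are $1,\,2r+1,\,0,\,2r-1,\,0,\dots,3,\,0$, so there are $r$ convex stretches. For $j\in[\![1,r+1]\!]$, put

$$\mathcal B_j=\{2j-1,2j\}\cap[\![1,n]\!],\qquad\chi_j=(-1)^{j-1},\qquad t_j(\theta)=r+2-j+\chi_j\theta.$$

For $|\theta|<1/2$, let $\boldsymbol\lambda(\theta)$ equal $t_j(\theta)$ on $\mathcal B_j$. The numbers $t_j(\theta)$ are positive and strictly decreasing in $j$.

Since $t_j+t_{j+1}=\delta_{2j}$, the quantity $\operatorname{top}_k(\boldsymbol\lambda(\theta))-\Lambda(k)$ equals $t_1-1$ for odd $k$, and is smaller for even $k$. The maximizing sets in (4) are thus the $n$ sets

$$\mathcal B_1\cup\dots\cup\mathcal B_{j-1}\cup\{i\},\qquad i\in\mathcal B_j.$$

Their incidence vectors form a nonsingular triangular matrix. Hence $\partial\Phi(\boldsymbol\lambda(\theta))$ is a fixed simplex $\mathcal T$ of dimension $n-1$. Its affine hull is

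$$\mathcal H=\Big\{\mathbf u:\sum_j\chi_j\sum_{i\in\mathcal B_j}u_i=1\Big\},$$

and its barycenter $\mathbf u^0$ belongs to $(0,1)^n$.

**The optimal weights.** By (14), whenever $u_i=y_i/\sqrt\lambda-2\gamma$ lies in $(0,1)$,

$$\psi_i(\lambda)=2y_i\sqrt\lambda-2\gamma\lambda,\qquad\psi_i'(\lambda)=u_i,$$

and (12) is attained at $z=2\sqrt\lambda$. Let $y_i^0=(u_i^0+2\gamma)\sqrt{\lambda_i(0)}$. For $\mathbf y$ near $\mathbf y^0$, set $Y_j=\sum_{i\in\mathcal B_j}y_i$ and $w_j=t_j(\theta)^{-1/2}$. Since $\sum_j\chi_j|\mathcal B_j|=1$, the vector $\mathbf u$ associated with $\boldsymbol\lambda(\theta)$ lies in $\mathcal H$ exactly when

$$\sum_j\chi_jY_jw_j=1+2\gamma.\tag{18}$$

This holds at $(\mathbf y^0,0)$, and the left side has a negative derivative in $\theta$. For $\mathbf y$ near $\mathbf y^0$, the implicit function theorem therefore gives a solution $\theta$ near $0$. The corresponding $\mathbf u\in\mathcal H$ is close to $\mathbf u^0$, so it lies in $\mathcal T$. Hence $\boldsymbol\lambda(\theta)$ solves (7), and

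$$V_\gamma(\mathbf y)=2\sum_jY_j/w_j-(1+2\gamma)\theta+\text{a rational constant}.\tag{19}$$

For $\gamma>0$ and $i\in\mathcal B_j$, the $i$-th entry of the proximal point is $y_i-2\gamma/w_j$.

**The Galois group.** The affine functions $t_j$ have distinct zeros, so they are multiplicatively independent modulo squares in $\mathbb C(\theta)$. The equations $w_j^2t_j(\theta)=1$ thus define an irreducible cover of the $\theta$-line of degree $2^{r+1}$, on which $1,w_1,\dots,w_{r+1}$ are linearly independent. Since $\theta$ is a rational function of $w_1$, this cover maps birationally onto a curve in $\mathbf w$-space. The curve is defined over $\mathbb Q$ and lies in no hyperplane.

Above the zero of $t_j$, the smooth projective model has $2^r$ points. At each of them, $w_j$ has a simple pole and the other coordinates are regular. There are no other poles. A generic linear form in $\mathbf w$ therefore has $d=(r+1)2^r$ poles, and the curve has degree $d$.

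Suppose that the entries of $\mathbf y$ are algebraically independent over $\mathbb Q$, which holds almost everywhere. Then (18) is a generic hyperplane section of the curve. Its Galois group over $\mathbb Q(Y_1,\dots,Y_{r+1})$ contains the group of Fact 4, and is therefore $S_d$. The group is unchanged over the purely transcendental extension $\mathbb K=\mathbb Q(\mathbf y)$. Thus $\mathbb E=\mathbb K(\mathbf w)$ has degree $d$ over $\mathbb K$, and its normal closure has group $S_d$.

For $\gamma>0$, the proximal entries generate $\mathbb E$. It remains to show that $V=V_\gamma(\mathbf y)$ does so for every rational $\gamma\ge0$. By (19), $V\in\mathbb E$. The derivation $\partial/\partial y_{2j-1}$ of $\mathbb K$ extends uniquely to $\mathbb E$. Differentiating the minimal polynomial of $V$ shows that this extension preserves $\mathbb K(V)$. When it is applied to (19), the terms containing the derivative of $\theta$ cancel by (18), which leaves

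$$\partial V/\partial y_{2j-1}=2/w_j.$$

Hence $\mathbb K(V)=\mathbb E$. Since $d\ge12$, the group $S_d$ is not solvable, and both claims follow. ∎
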